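# Inflation-deflation on closed manifolds: sharp limits for a single Normalizing Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation-deflation method of Horvat and Pfister adds noise along the normal spaces of a data manifold and fits one Normalizing Flow (NF) to the result. It requires *reachable* noise, meaning that a noisy point determines the clean one. We determine how good the fit can be on a smooth, closed, connected manifold in $\mathbb R^D$.

First, for reachable noise that is positive near the manifold, an exact fit is impossible outside a nowhere dense set of data densities. Second, we consider models with density at least $\mu$ and score at most $L$ on a sufficiently large ball, where $\mu$ is small and $L\gtrsim\log(1/\mu)$. Over all reachable noises covering a fixed tube, the best worst-case KL divergence for log-Lipschitz data densities has order $\mu L^{-(k+1)}$. Here $k$ is the lowest degree in which the intersection of the manifold with some ball has nontrivial homotopy, and generically $k=0$. Third, overlapping normal noise can turn all positive Lipschitz densities into positive, locally Lipschitz ones if and only if every point of $\mathbb R^D$ lies on a normal along which it is not focal. Fit and deflation can then both be exact for smooth positive densities. This condition holds after a generic perturbation if $D\le3$, and fails on an open set of curves if $D\ge4$.

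**Keywords:** Normalizing Flow, density estimation, normal space, lower bound, taut submanifold

## 1. Introduction

Directions, rotations and torsion angles take values on closed manifolds. An NF cannot represent such data directly, because its density is positive on an open subset of the ambient space. Horvat and Pfister (2021) therefore inflate the manifold with noise in its normal spaces. If these noisy fibres do not overlap, a condition they call $Q$-normal reachability, the data density equals the inflated density divided by a known factor. They then state that a single NF represents the inflated density exactly whenever the inflated space is diffeomorphic to $\mathbb R^D$. Their guiding example is the circle.

We ask how far this second step can be taken. On a closed manifold it fails as an exact statement, whatever reachable noise is chosen (Theorem 3). The reason is that ratios of inflated densities reveal the clean point. If all these densities were continuous and positive, the inflated space would retract onto the manifold.

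Our main result measures this failure. Theorems 5 and 6 give matching lower and upper bounds on the KL divergence, after optimizing over the noise, for models whose density is bounded below and whose score is bounded on a large ball. The exponent depends on the embedding and not just on the topology. It is $d+1$ for a round $d$-sphere, and it drops to $1$ under arbitrarily small perturbations.

We then drop reachability but keep the noise normal. Theorem 7 characterizes the manifolds on which such noise can preserve positivity and Lipschitz regularity, and constructs an exact method on them. The ranking of manifolds can now be reversed: the construction works on every non-circular ellipse, while no normal noise works on the circle.

Our lower bounds concern the fit of the inflated density, which is the training objective. They do not contradict the deflation formula, or the approximate universality of NFs.

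**Notations:** We write $|\cdot|$ for the Euclidean norm, $B(y,s)$ for an open ball, and $\mathbb D^{j+1}$ for the closed unit disc with boundary $S^j$. The positive constants $c,C$ may change from line to line. They depend only on the manifold and on the radius $\rho$ and ball $\mathcal B$ fixed below.

## 2. Background and problem statement

Throughout, $\mathcal X\subset\mathbb R^D$ is a compact, connected $C^\infty$ submanifold without boundary, of dimension $1\le d<D$. Densities on $\mathcal X$ refer to its volume measure $V$. Let $\delta(y)$ be the distance from $y$ to $\mathcal X$, let $\mathrm{pr}(y)$ be a Borel choice of nearest point, and let $\tau>0$ be the reach. The map $\mathrm{pr}$ is smooth on $\{\delta<\tau\}$.

Let $N_x$ be the normal space at $x$, viewed as a linear subspace. We call $x\in\mathcal X$ a **foot** of $y$ if $y-x\in N_x$. The feet of $y$ are the critical points of
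$$\ell_y(x)=\tfrac12|x-y|^2,\qquad x\in\mathcal X .$$
The Hessian at a foot is $I-S_{y-x}$, where $S_v$ is the shape operator. Put $J(x,v)=\det(I-S_v)$. A foot is **regular** if $J(x,y-x)\ne0$, that is, if $y$ is not a focal point of $x$.

An **inflation** is a Markov kernel $Q(\cdot|x)$ from $\mathcal X$ to $\mathbb R^D$. It may depend on $\mathcal X$ in any way, but not on the unknown density. If $X\sim p$ and $\tilde X\sim Q(\cdot|X)$, then $\tilde X$ has law
$$Q_p=\int_{\mathcal X}Q(\cdot|x)\,p(x)\,dV(x).$$
Its Lebesgue density, if there is one, is denoted by $q_p$.

The inflation is **normal** if $Q(\cdot|x)$ has support $\mathcal S_x\subset x+N_x$. We write $q(\cdot|x)$ for its density on $x+N_x$, when this exists, and assume that $\{(x,y):y\in\mathcal S_x\}$ is Borel. The inflated space is $\widetilde{\mathcal X}=\bigcup_x\mathcal S_x$. A normal inflation is **reachable** if, for every $x$, $Q(\cdot|x)$-almost every point lies in no other support. This is the $Q$-normal reachability of Horvat and Pfister, under which they derive the deflation formula
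$$p(x)=\frac{q_p(x)}{q(x|x)},\qquad x\in\mathcal X. \tag{1}$$

**Flows.** An NF is a $C^1$ diffeomorphism $F$ from $\mathbb R^D$ onto an open set, applied to a standard Gaussian. Its density is continuous and positive on that set. Conversely, every positive Schwartz probability density on $\mathbb R^D$ is the density of a $C^\infty$ autoregressive NF (Appendix A.1).

**Problem 1.** Is there a normal inflation for which (1) holds and $Q_p$ is the law of an NF for every smooth positive $p$? If the noise must be reachable, how small can the KL divergence from $Q_p$ to a well-conditioned model be made?

We use reachability only through the following notion.

**Definition 2.** Fix $0<\rho<\tau$. A **$\rho$-decoder** is a universally measurable map $r:\mathbb R^D\to\mathcal X$ such that $r(y)$ is a foot of $y$ for every $y$, and $r=\mathrm{pr}$ on $\{\delta<\rho\}$.

If $Q$ is reachable, the Jankov–von Neumann selection theorem gives a universally measurable $r$ with $y\in\mathcal S_{r(y)}$ on $\widetilde{\mathcal X}$. We extend it by $\mathrm{pr}$. Then $r(\tilde X)=X$ almost surely.

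Let $\mathcal Q_\rho$ be the class of reachable inflations whose supports contain the normal balls of radius $\rho$. For these we may take $r=\mathrm{pr}$ on $\{\delta<\rho\}$, so that $r$ is a $\rho$-decoder. Outside this tube, $r(y)$ need not be a nearest point.

Our lower bounds need only $D+1$ data densities: the uniform density $p_0$, and the densities
$$p_i(x)\propto e^{x_i},\qquad i=1,\dots,D.$$
They belong to the class $\mathcal P$ of probability densities on $\mathcal X$ whose logarithm is $1$-Lipschitz for the Euclidean distance.

## 3. Methods

### 3.1 Reachable noise excludes an exact fit

**Example 1.** Inflate the unit circle along the rays from the origin, with radial density $s\,e^{-s^2/2}$. This noise is reachable, $\widetilde{\mathcal X}=\mathbb R^2$, and
$$q_p(y)=p(y/|y|)\,e^{-|y|^2/2}.$$
Unless $p$ is uniform, $q_p$ has no continuous version at the origin.

No other choice of reachable noise removes this defect. The next statement does not even require the noise to be normal.

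**Theorem 3.** *Suppose that $Q(\cdot|x)$ charges every neighbourhood of $x$, for all $x$. Suppose also that $r(\tilde X)=X$ almost surely for some measurable $r:\mathbb R^D\to\mathcal X$ when $X\sim p_0$. Let $\Omega\supset\mathcal X$ be open and contractible.*

*Then the densities $p$ for which $Q_p$ has a continuous positive density on $\Omega$ are nowhere dense, in the uniform norm, among the continuous positive densities. At least one of $p_0,\dots,p_D$ is not among them.*

The proof is in Appendix A.2. Take $\Omega=\widetilde{\mathcal X}\cong\mathbb R^D$. Then the exact representation stated by Horvat and Pfister (2021, Section 3.2) fails for some smooth density on every closed manifold where its hypotheses are met.

### 3.2 The sharp rate

**Definition 4.** Let $k=k(\mathcal X)$ be the least integer $k\ge0$ for which there are an open ball $U$ and a continuous map $S^k\to\mathcal X\cap U$ that is not null-homotopic in $\mathcal X\cap U$.

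Thus $k=0$ means that some ball meets $\mathcal X$ in a disconnected set. We always have $k\le d$: take $U\supset\mathcal X$, and use $H_d(\mathcal X;\mathbb Z_2)\ne0$ and the Hurewicz theorem.

**Example 2.** A ball meets a round circle in the empty set, an arc or the whole circle, so $k=1$. A suitable concentric disc meets a non-circular ellipse in two arcs, so $k=0$.

Fix an open ball $\mathcal B$ containing $\mathcal X$ and the centre of a ball $U$ as in Definition 4. Let $\mathcal F(\mu,L)$ be the class of probability densities $\hat q$ on $\mathbb R^D$ that are $C^1$ on $\mathcal B$ and satisfy
$$\hat q\ge\mu,\qquad|\nabla\log\hat q|\le L\qquad\text{on }\mathcal B.$$

This class contains the well-conditioned flows. Suppose that $G=F^{-1}$ is $C^2$ on $\mathcal B$, with $|G|,\|G'\|,\|(G')^{-1}\|\le\Lambda$ and $\|G''\|\le M$. The change of variables formula puts its density in $\mathcal F(\mu,L)$ with
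$$\mu=(2\pi)^{-D/2}\Lambda^{-D}e^{-\Lambda^2/2},\qquad L=\Lambda^2+D\Lambda M. \tag{2}$$

**Theorem 5 (lower bound).** *There is $c>0$ with the following property. For every inflation $Q$, every $\rho$-decoder $r$, all $\mu>0$ and $L\ge1$, and all $\hat q_0,\dots,\hat q_D\in\mathcal F(\mu,L)$,*
$$\max_{0\le i\le D}D_{KL}(Q_{p_i}\|\hat q_i)+\mathbb E|r(\tilde X)-X|^2\ \ge\ c\,\mu\,L^{-(k+1)},$$
*where $X\sim p_0$ in the expectation.*

For $Q\in\mathcal Q_\rho$ and its decoder, the second term vanishes. In general it measures the failure of reachability, so the theorem also covers nearly reachable noise, such as a Gaussian in the normal space. The constant is uniform in the noise, which may therefore be tuned to $\mu$ and $L$.

The proof (Appendix A.3) rests on the following idea. The log-ratios of the $\hat q_i$ form a Lipschitz approximation of the decoder. Coning off the sphere of Definition 4 gives a $(k+1)$-dimensional disc on which no continuous map approximates the nearest points. On each small translate of the disc, the approximation must then fail on a patch of diameter about $1/L$. The main difficulty is to exclude decoders that escape this obstruction by selecting other feet.

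**Theorem 6 (upper bound).** *There is $C$ such that, for every $0<\mu\le1/C$, some $Q\in\mathcal Q_\rho$ with $\widetilde{\mathcal X}=\mathbb R^D$ has the following properties for all $p\in\mathcal P$. Formula (1) holds, and for every $L\ge C\log(1/\mu)$ there is a $C^\infty$ autoregressive NF with density $\hat q\in\mathcal F(\mu,L)$ and*
$$D_{KL}(Q_p\|\hat q)\le C\mu L^{-(k+1)}.$$

The proof is in Appendix A.4. For $\mu$ and $L$ in this range, the two theorems give
$$\inf_{Q\in\mathcal Q_\rho}\ \sup_{p\in\mathcal P}\ \inf_{\hat q\in\mathcal F(\mu,L)}D_{KL}(Q_p\|\hat q)\ \asymp\ \mu\,L^{-(k+1)}. \tag{3}$$
By (2), flows with a fixed $\Lambda$ need second derivatives of order at least $\varepsilon^{-1/(k+1)}$ to reach a worst-case divergence $\varepsilon\to0$.

### 3.3 Normal noise with overlap

Formula (1) only needs the fibres to be disjoint near $\mathcal X$. Overlap further out can blend several feet continuously. The next theorem says when this works.

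**Theorem 7.** *The following are equivalent.*

*(a) There is a normal inflation such that $Q_p$ has a positive, locally Lipschitz density on $\mathbb R^D$ for every positive Lipschitz density $p$.*

*(b) Every point of $\mathbb R^D$ has a regular foot.*

*If (b) holds and $\varepsilon>0$, the inflation can be chosen so that $\mathrm{pr}(\tilde X)=X$ with probability at least $1-\varepsilon$, and so that, for every smooth positive $p$, formula (1) holds and $Q_p$ is exactly the law of a $C^\infty$ autoregressive NF.*

**Proposition 8.**

*(i) Suppose that $\mathcal X$ lies on a sphere or is a torus of revolution in $\mathbb R^3$. Then no normal inflation gives a continuous positive density on $\mathbb R^D$ for every smooth positive $p$. In particular, (b) fails.*

*(ii) If $D\le3$, then $(\mathrm{id}+P)(\mathcal X)$ satisfies (b) for almost every sufficiently small polynomial map $P:\mathbb R^D\to\mathbb R^D$ of degree at most $7$.*

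*(iii) If $D\ge4$, then (b) fails on a nonempty $C^4$-open set of smooth closed curves.*

The proofs are in Appendices A.5 and A.6.

**Remark 9.** If normality is dropped as well, the obstruction disappears. With probability $1-\varepsilon$, add normal noise with a smooth radial density $\eta$ that is positive exactly for $|v|<3\tau/4$. With probability $\varepsilon$, replace the data point by a draw from a fixed Schwartz density that vanishes near $\mathcal X$ and is positive on $\{\delta\ge\tau/2\}$. For smooth positive $p$, the result is a positive Schwartz density, hence an NF density. On $\mathcal X$ it equals $(1-\varepsilon)\eta(0)p$.

## 4. Related work

The framework and formula (1) are due to Horvat and Pfister (2021). Keegan and Ruthotto (2026) use manifold-aware perturbations for constrained generative modelling.

Cornish et al. (2020) show that the bi-Lipschitz constants of flows must diverge when the supports of base and target differ topologically. Salmona et al. (2022) and Verine et al. (2023) give quantitative lower bounds for Lipschitz and bi-Lipschitz models. Tam et al. (2026) study gradient barriers for pushforward models, and Iske and Schönlieb (2026) study the expressivity of bi-Lipschitz flows.

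In these works the target is given, whereas here the user designs it through the noise. Moreover, for fixed $\mu$, the targets in Theorem 6 are within constant factors of a Gaussian density on all of $\mathbb R^D$. They have neither a support mismatch nor heavy tails, yet the lower bound applies to them. We know of no earlier bound that is uniform over the noise, and no earlier form of (3) or Theorem 7.

Several geometric ingredients are classical. The topology of ball sections is central to the theory of tight and taut submanifolds (Kuiper, 1970; Banchoff, 1970; Cecil and Ryan, 1985). Lemma 13 is a standard Morse argument from that theory, and Proposition 10(ii) uses Kuiper's argument for his codimension bound. Tsar'kov (2016) relates the connectivity of ball sections to continuous selections of almost nearest points; Lemma 11 is an elementary relative of his result.

Averaging over translations goes back to Federer and Fleming (1960), and Hardt and Lin (1987) use it with singular retractions. The Lipschitz continuity of the cut distance is due to Itoh and Tanaka (2001). The kernels in Appendix A.5 are analogues of regular averaging operators (Pełczyński, 1968). Proposition 8(ii) follows the transversality method of Looijenga (1974).

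## 5. Results

We now evaluate the exponent in (3). The proofs are in Appendix A.7.

**Proposition 10.**

*(i) The embeddings of a given closed connected manifold in $\mathbb R^D$ that have $k=0$ are open and dense in the $C^\infty$ topology.*

*(ii) If the affine hull of $\mathcal X$ has dimension greater than $d(d+3)/2$, then $k=0$.*

*(iii) We have $k=d$ if and only if $\mathcal X$ is a round sphere.*

*(iv) If the points with several nearest points lie in finitely many submanifolds of codimension at least $j+1$, then $k\ge j$.*

Part (ii) concerns the regime $D\gg d$ emphasized by Horvat and Pfister. A manifold that spans so many dimensions always has the slowest rate.

Table 1 lists examples. Its first two rows contain all the closed manifolds in their experiments.

| Manifold | $k$ | Rate in (3) | Condition (b) |
|---|---|---|---|
| Round $S^d$, including $SO(2)\subset\mathbb R^4$ | $d$ | $\mu L^{-(d+1)}$ | fails |
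| Torus of revolution | $1$ | $\mu L^{-2}$ | fails |
| $(S^1)^d\subset\mathbb R^{2d}$ | $1$ | $\mu L^{-2}$ | fails |
| Orthonormal $m$-frames in $\mathbb R^n$, $m<n$ | $n-m$ | $\mu L^{-(n-m+1)}$ | fails |
| Non-circular ellipse in $\mathbb R^2$ | $0$ | $\mu L^{-1}$ | holds |

*Table 1: The optimal rate for reachable noise, and whether Theorem 7 provides an exact method with overlap.*

## 6. Discussion

On a closed manifold, reachability makes the deflation exact but prevents an exact fit by one NF. Equation (3) quantifies this conflict. An arbitrarily small overlap resolves it under condition (b), and an arbitrarily small amount of non-normal noise resolves it on every closed manifold. Both remedies use knowledge of the manifold, as exact normal noise already does.

The scope of the rate is limited in three ways. The factor $\mu$ can be tiny for a badly conditioned flow, so the bound is compatible with good empirical fits. The constant in Theorem 5 comes from an argument by contradiction and is not explicit. Finally, the upper bound uses noise whose law varies with $x$, and it controls the density and score of the flow, not the derivatives of the map. For factorized noise, or for the flows in (2), we claim only the lower bound.

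## Appendix A. Proofs

### A.1 Preliminaries

**Schwartz densities are flow densities.** We recall the construction of Rosenblatt (1952). A positive Schwartz density has positive Schwartz marginals. Hence the conditional distribution function of $y_i$ given $y_1,\dots,y_{i-1}$ is smooth. As a function of $y_i$, it has positive derivative and range $(0,1)$. Composing these functions with the Gaussian quantile function gives a triangular diffeomorphism of $\mathbb R^D$ that sends the density to the standard Gaussian.

**Normal coordinates.** On the normal bundle, the map $E(x,v)=x+v$ has Jacobian $|J(x,v)|$ with respect to $dV\,dv$. For a unit normal $\nu$ at $x$, let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of $S_\nu$, and put
$$\kappa=\kappa(x,\nu)=\sup_{x'\in\mathcal X\setminus\{x\}}\frac{2\langle\nu,x'-x\rangle_+}{|x'-x|^2}.$$
Letting $x'\to x$ gives $\kappa_1\le\kappa$. Also $\kappa\le1/\tau$ (Federer, 1959, Theorem 4.18), and therefore $|\kappa_i|\le1/\tau$.

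For $y=x+t\nu$ with $t\ge0$, expanding the square gives
$$|x'-y|^2-|x-y|^2\ge(1-t\kappa)|x'-x|^2\qquad(x'\in\mathcal X). \tag{4}$$
The same expansion shows that $x$ is a nearest point of $y$ if and only if $t\kappa\le1$. If $t\kappa<1$, then $x$ is the unique nearest point and is a regular foot. The set $\{t\kappa=1\}$ meets each normal ray at most once, so it is null, and so is its image under $E$. Thus almost every $y$ has the form $x+t\nu$ with $t\kappa<1$.

**Lemma 11.** *Let $U=B(o,R)$ and let $f:S^j\to\mathcal X\cap U$ be smooth. Define the Lipschitz cone*
$$h(sz)=o+s(f(z)-o),\qquad z\in S^j,\ 0\le s\le1.$$
*Suppose that for every $\beta>0$ there is a continuous $G:\mathbb D^{j+1}\to\mathcal X$ with $|G-h|\le\delta\circ h+\beta$. Then $f$ is null-homotopic in $\mathcal X\cap U$.*

*Proof.* Let $R_1=\max|f-o|<R$, and take $2\beta<\min(R-R_1,\tau)$. The point $h(sz)$ lies on the segment from $o$ to $f(z)$, so $|h-o|+\delta\circ h\le R_1$. Hence $G$ maps into $\mathcal X\cap U$. On $S^j$ we have $|G-f|\le\beta$. The homotopy $\mathrm{pr}((1-t)f+tG)$ stays within $2\beta$ of $f$, and so stays in $\mathcal X\cap U$. ∎

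Every continuous map $S^j\to\mathcal X\cap U$ is homotopic to a smooth one, so smoothness is no restriction.

### A.2 Proof of Theorem 3

Let $w=\int Q(\cdot|x)\,dV(x)$. Since $r(\tilde X)=X$, we have $Q_p=(p\circ r)\,w$ for every $p$. Let $\mathcal G$ be the set of $\phi\in C(\mathcal X)$ for which $e^{\phi\circ r}w$ has a continuous positive density on $\Omega$.

If $\mathcal G$ is empty, there is nothing to prove. Otherwise $w$ is equivalent to Lebesgue measure on $\Omega$, and $\mathcal G$ is a translate of
$$W=\{\phi\in C(\mathcal X):\ \phi\circ r\text{ agrees a.e. on }\Omega\text{ with a continuous function}\}.$$
This is a closed linear subspace containing the constants.

Suppose that $W$ contains all coordinate functions. Then $r$ agrees almost everywhere on $\Omega$ with a continuous map $\bar r$, which takes values in the closed set $\mathcal X$. The exceptional set is $w$-null. So, for almost every $x$, we have $\bar r=x$ at $Q(\cdot|x)$-almost every point of $\Omega$.

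Since $Q(\cdot|x)$ charges every neighbourhood of $x$, it follows that $\bar r(x)=x$. By continuity this holds for all $x$. Thus $\mathcal X$ is a retract of a contractible set, which contradicts $H_d(\mathcal X;\mathbb Z_2)\ne0$.

Hence $W$ misses some coordinate $x_i$, and $\log p_0$ and $\log p_i$ are not both in $\mathcal G$. Moreover, $\mathcal G$ is a proper closed affine subspace that is invariant under adding constants. This gives nowhere density after normalization. ∎

### A.3 Proof of Theorem 5

**Lemma 12.** *There is $c>0$ such that, for every $\rho$-decoder $r$, every $L\ge1$ and every $L$-Lipschitz map $g:\mathcal B\to\mathbb R^D$,*
$$\int_{\mathcal B}\min(|g-r|^2,1)\,dy\ge cL^{-(k+1)}.$$

*Proof.* Suppose not. Then there are $r_n$, $g_n$ and $L_n$ whose integrals $\varepsilon_n$ satisfy
$$\varepsilon_nL_n^{k+1}\le n^{-(k+5)}.$$
Since $\sum\varepsilon_n<\infty$, we have $g_n-r_n\to0$ almost everywhere. In particular,
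$$g_n\to\mathrm{pr}\quad\text{a.e. on }\mathcal B\cap\{\delta<\rho\}. \tag{5}$$
Let $\Gamma=\{(y,x):x\text{ is a foot of }y\}$, a closed subset of $\mathbb R^{2D}$, and put
$$Z_n=\{y\in\mathcal B:\ \mathrm{dist}((y,g_n(y)),\Gamma)\ge1/n\}.$$

*Step 1. If $\Delta$ is a Lipschitz image of $\mathbb D^{k+1}$, then for almost every $a\in\mathbb R^D$, the set $\Delta+a$ misses $Z_n$ for all large $n$.*

The distance in the definition of $Z_n$ is $2L_n$-Lipschitz in $y$, and it is at most $|g_n-r_n|$. Put $s_n=1/(4nL_n)$. For $y\in Z_n$ we then have $|g_n-r_n|\ge1/(2n)$ on $\mathcal B\cap B(y,s_n)$, a set of volume at least $cs_n^D$. Taking a maximal $2s_n$-separated subset, we cover $Z_n$ by at most $C\varepsilon_nn^2s_n^{-D}$ balls of radius $2s_n$.

The set $\Delta$ is covered by $C_\Delta s_n^{-(k+1)}$ balls of radius $s_n$. The translations $a$ for which $\Delta+a$ meets $Z_n$ therefore have measure at most
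$$CC_\Delta\,\varepsilon_nn^2s_n^{-(k+1)}\le CC_\Delta\,n^{-2}.$$
The Borel–Cantelli lemma proves the claim. It applies in particular when $\Delta$ is a segment.

*Step 2. We have $g_n\to\mathrm{pr}$ almost everywhere on $\mathcal B$.*

Let $y=x+t\nu\in\mathcal B$ with $t\kappa<1$, and let $I=[x,y]\subset\mathcal B$. The map $E$ is injective on the compact set $\{(x,s\nu):0\le s\le t\}$, and is a local diffeomorphism at each of its points. It is therefore injective on a neighbourhood of that set. So there is $\beta>0$ such that every point sufficiently near $I$ has at most one foot in $\overline{B(x,\beta)}$.

All points of $I$ have $x$ as their unique nearest point. Hence, for small $a$, each $z\in I+a$ has $\mathrm{pr}(z)\in B(x,\beta/2)$, and this is its only foot in $\overline{B(x,\beta)}$. The compact set $(I+a)\times\partial B(x,\beta)$ thus has positive distance from $\Gamma$.

For almost every small $a$, Step 1 applies to $I+a$, and (5) holds at $x+a$. For large $n$, the connected set $g_n(I+a)$ then misses $\partial B(x,\beta)$ and meets $B(x,\beta)$. So it lies in $B(x,\beta)$. Every limit point of $g_n(y+a)$ is therefore a foot of $y+a$ in $\overline{B(x,\beta)}$, and must equal $\mathrm{pr}(y+a)$.

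This proves convergence almost everywhere near $y$. Countably many such neighbourhoods cover almost all of $\mathcal B$.

*Step 3. We derive a contradiction.*

Take a smooth map $f:S^k\to\mathcal X\cap U$ that is not null-homotopic, where the centre of $U$ lies in $\mathcal B$. Its cone $h$ has compact image in $\mathcal B$. Let $0<\beta<\tau$. By Steps 1 and 2, we can choose $|a|<\beta$ such that $h_a=h+a$ has the following properties:

- its image lies in $\mathcal B$ and misses $Z_n$ for all large $n$;
- $g_n\circ h_a\to\mathrm{pr}\circ h_a$ on a countable dense subset of $\mathbb D^{k+1}$.

We claim that, for large $n$,
$$|g_n\circ h_a-h_a|\le\delta\circ h_a+\beta\quad\text{on all of }\mathbb D^{k+1}. \tag{6}$$
Fix $z_0\in\mathbb D^{k+1}$ and put $y_0=h_a(z_0)$. By Sard's theorem for $\ell_{y_0}$, there is $s\in(\delta(y_0),\delta(y_0)+\beta/2)$ such that no foot of $y_0$ lies on $\partial B(y_0,s)$. Choose a connected, relatively open neighbourhood $O$ of $z_0$ so small that:

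- $h_a(O)\times\partial B(y_0,s)$ has positive distance from $\Gamma$;
- $h_a(O)\subset B(y_0,\beta/4)$;
- $\mathrm{pr}(h_a(O))\subset B(y_0,s)$.

The last condition can be met because $|\mathrm{pr}(y)-y_0|\le\delta(y_0)+2|y-y_0|$.

For large $n$, the connected set $g_n(h_a(O))$ misses $\partial B(y_0,s)$. It meets $B(y_0,s)$, by convergence at one point of the dense subset. So it lies in $B(y_0,s)$, and for $y\in h_a(O)$,
$$|g_n(y)-y|\le s+\beta/4\le\delta(y)+\beta.$$
Finitely many sets $O$ cover the disc, which proves (6).

Now take $n$ large, with $1/n<\beta$. The map $g_n\circ h_a$ stays within $1/n$ of $\mathcal X$, so $G=\mathrm{pr}\circ g_n\circ h_a$ is continuous. By (6), $|G-h|\le\delta\circ h+4\beta$. Since $\beta$ was arbitrary, Lemma 11 makes $f$ null-homotopic, a contradiction. ∎

*Proof of Theorem 5.* Let $\varepsilon$ be the left-hand side of the inequality. We may assume that it is finite, so each $Q_{p_i}$ has a density $q_i$.

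Write $f_i=p_i/p_0=e^{x_i-\alpha_i}$. These functions are Lipschitz on $\mathcal X$ and bounded away from $0$ and $\infty$. We have $q_i=h_iq_0$, where $h_i(y)=\mathbb E[f_i(X)\mid\tilde X=y]$ and $X\sim p_0$. By Jensen's inequality,
$$\int(h_i-f_i\circ r)^2q_0\le\mathbb E\big(f_i(X)-f_i(r(\tilde X))\big)^2\le C\varepsilon.$$
Since $f_i$ is bounded below, $\|\sqrt{q_i}-\sqrt{(f_i\circ r)q_0}\|_2^2\le C\varepsilon$. Now use $\|\sqrt q-\sqrt{\hat q}\|_2^2\le D_{KL}(q\|\hat q)$ for the indices $0$ and $i$, together with the triangle inequality. This gives
$$\int\Big(\sqrt{\hat q_i}-\sqrt{(f_i\circ r)\,\hat q_0}\Big)^2\le C\varepsilon. \tag{7}$$

On $\mathcal B$ define $g_i=\alpha_i+\log(\hat q_i/\hat q_0)$. The map $g=(g_1,\dots,g_D)$ is $2\sqrt D L$-Lipschitz. With $r_i$ the $i$-th coordinate of $r$, the integrand in (7) on $\mathcal B$ equals
$$\hat q_0\,(f_i\circ r)\big(e^{(g_i-r_i)/2}-1\big)^2\ge c\mu\min(|g_i-r_i|^2,1).$$
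Summing over $i$ and applying Lemma 12 gives $\varepsilon\ge c\mu L^{-(k+1)}$. ∎

### A.4 Proof of Theorem 6

**Lemma 13.** *If $k\ge1$ and $\kappa(x,\nu)>0$, then $\kappa=\kappa_1=\dots=\kappa_k$.*

*Proof.* Otherwise $\kappa_k<\kappa$. Choose $t$ with $\max(\kappa_k,0)<1/t<\kappa$ and $1/t\notin\{\kappa_1,\dots,\kappa_d\}$. For $y=x+t\nu$, the point $x$ is a nondegenerate critical point of $\ell_y$ of some index $j\le k-1$, and it is not a global minimum.

Such a critical point persists under small changes of $y$. By Sard's theorem for $E$, we may therefore assume that $\ell_y$ is a Morse function.

For small $\epsilon>0$, the sets $W_\pm=\{\ell_y<\ell_y(x)\pm\epsilon\}$ are nonempty intersections of $\mathcal X$ with open balls. They are $(k-1)$-connected by Definition 4. The Hurewicz theorem and the exact sequence of the pair give $H_j(W_+,W_-)=0$. But the rank of this group is the number of critical points of index $j$ on the level $\ell_y(x)$ (Milnor, 1963, §§3, 5), which is positive. ∎

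**The function $\kappa$ is Lipschitz.** Work in local orthonormal frames. For $x'=\exp_x(s\xi)$ with $|\xi|=1$ and $0<s\le s_0$, the quotient $2\langle\nu,x'-x\rangle/|x'-x|^2$ extends smoothly to $s=0$. Indeed, numerator and denominator are both $s^2$ times a smooth function, and the latter function is positive if $s_0$ is small.

The remaining points $x'$ are accounted for by the functions $2\langle\nu,x'-x\rangle_+/\max(|x'-x|,s_1)^2$, for a small fixed $s_1$. None of these exceeds $\kappa$. So $\kappa$ is locally a supremum of uniformly Lipschitz functions of $(x,\nu)$.

**The noise.** Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\tau/4]$ and $1$ on $[\tau/2,\infty)$. For $0<\theta\le1$, define the smooth positive function
$$w(y)=e^{-|y|^2/2}\,\theta^{\chi(\delta(y))}.$$
On the cell $\mathcal C_x=\{t\nu:\ t\ge0,\ t\kappa(x,\nu)\le1\}\subset N_x$, put
$$q(x+v|x)=\frac{w(x+v)J(x,v)}{m(x)},\qquad m(x)=\int_{\mathcal C_x}w(x+v)J(x,v)\,dv.$$
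The cells contain the normal balls of radius $\tau$, and the sets $x+\mathcal C_x$ cover $\mathbb R^D$. A point with $t\kappa<1$ belongs to only one of these sets, so the noise is reachable. The change of variables $E$ gives
$$q_p=w\cdot(p/m)\circ\mathrm{pr}.$$
Evaluating on $\mathcal X$ gives (1).

In polar coordinates,
$$m(x)=\int_{|\nu|=1}\int_0^{1/\kappa}\theta^{\chi(t)}e^{-|x+t\nu|^2/2}J(x,t\nu)\,t^{D-d-1}\,dt\,d\nu,$$
where $1/0=\infty$. The integrand and its first derivatives in $(x,\nu)$ are bounded by $Ce^{-t}$, uniformly in $\theta$. The derivative of the inner integral with respect to $\kappa$ is bounded by $C\kappa^{-2}e^{-1/\kappa}\le C$. The range $t\le\tau/4$ contributes at least $c$. Hence $c\le m\le C$, and $m$ is $C$-Lipschitz, uniformly in $\theta$.

**The region where the projection is steep.** For $\lambda\ge2$, let
$$A=\{x+t\nu:\ t\ge0,\ t\kappa\le1-1/\lambda\}.$$
Take $y\in A$ and any $y'$, with nearest points $x$ and $x'$. Adding (4) to $|x-y'|^2-|x'-y'|^2\ge0$ gives
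$$2\langle x'-x,y'-y\rangle\ge|x'-x|^2/\lambda.$$
So $\mathrm{pr}$ is $2\lambda$-Lipschitz on $A$.

Points outside $A$ have $1-1/\lambda<t\kappa\le1$. On each ray this is an interval of length $1/(\lambda\kappa)$, on which $t\ge1/(2\kappa)\ge\tau/2$. There $w=\theta e^{-|y|^2/2}$. Also $J\le\lambda^{-k}(1+t/\tau)^d$, by Lemma 13 if $k\ge1$ and trivially if $k=0$. Therefore
$$\int_{\mathbb R^D\setminus A}w\ \le\ C\theta\lambda^{-k}\sup_{\kappa>0}\frac{e^{-1/(2\kappa)}}{\lambda\kappa}\ \le\ C\theta\lambda^{-(k+1)}. \tag{8}$$

**The model.** For $p\in\mathcal P$, the function $\phi=\log(p/m)\circ\mathrm{pr}$ is bounded by $C$ and is $C\lambda$-Lipschitz on $A$. Extend $\phi|_A$ to $\mathbb R^D$ with the same Lipschitz constant, truncate it, and mollify at a small scale. The result is a smooth function $\psi$, with bounded derivatives of all orders, such that
$$|\psi|\le C,\qquad|\nabla\psi|\le C\lambda,\qquad|\psi-\phi|\le\theta\lambda^{-(k+1)}\ \text{ on }A.$$
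By (8), $\int w|\psi-\phi|\le C\theta\lambda^{-(k+1)}$.

Let $\hat q=we^\psi/Z$, where $Z$ normalizes. This is a positive Schwartz density, hence the density of a $C^\infty$ autoregressive NF. Since $q_p=we^\phi$ integrates to $1$, we have $Z\le1+C\theta\lambda^{-(k+1)}$. It follows that
$$D_{KL}(Q_p\|\hat q)=\int q_p(\phi-\psi)+\log Z\le C\theta\lambda^{-(k+1)}.$$

On $\mathcal B$ we have $\hat q\ge c_1\theta$ and $|\nabla\log\hat q|\le C_1(\lambda+\log(1/\theta))$, for constants $c_1\le1$ and $C_1$. Take $\theta=\mu/c_1$ and $\lambda=L/(2C_1)$. In the stated range of $\mu$ and $L$, this gives $\theta\le1$, $\lambda\ge2$ and $\hat q\in\mathcal F(\mu,L)$. ∎

### A.5 Proof of Theorem 7

**(a) implies (b).** Let $X\sim p_0$. Every Lipschitz function on $\mathcal X$ is a linear combination of positive Lipschitz densities. By (a), for each Lipschitz $f$, the conditional expectation $\mathbb E[f(X)\mid\tilde X=y]$ has a unique locally Lipschitz version $Tf$ on $\mathbb R^D$.

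By continuity, $f\mapsto Tf(y)$ is linear and positive for every $y$, and $T1=1$. Hence
$$Tf(y)=\int f\,d\mathbb P_y$$
for probability measures $\mathbb P_y$ on $\mathcal X$. They depend weakly continuously on $y$, and they form a conditional law of $X$ given $\tilde X$.

Let $\Gamma$ be as in Appendix A.3. Since the noise is normal, the continuous function $y\mapsto\int\mathrm{dist}((y,x),\Gamma)\,d\mathbb P_y(x)$ vanishes almost everywhere, and hence everywhere. So every $\mathbb P_y$ is concentrated on the feet of $y$.

Fix $y$ and a unit vector $u$. Consider the functionals
$$f\mapsto n\big(Tf(y+u/n)-Tf(y)\big),\qquad n\ge1,$$
on the Banach space of Lipschitz functions. They are pointwise bounded, so they are uniformly bounded by the Banach–Steinhaus theorem.

Let $f_n(x)$ be the distance from $x$ to the set of feet of $y+u/n$. These functions are bounded in Lipschitz norm, and $Tf_n(y+u/n)=0$. Thus $\sup_n\int nf_n\,d\mathbb P_y<\infty$. By Fatou's lemma, $\liminf nf_n(x)<\infty$ for $\mathbb P_y$-almost every $x$.

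For such a foot $x$, there are, along a subsequence, feet $x_n$ of $y+u/n$ with $|x_n-x|=O(1/n)$. The points $z_n=(x_n,y+u/n-x_n)$ and $z=(x,y-x)$ of the normal bundle satisfy
$$|z_n-z|=O(1/n),\qquad E(z_n)-E(z)=u/n.$$
A limit point of $n(z_n-z)$ is a tangent vector that $dE_z$ maps to $u$. Letting $u$ run through a basis, we find that $dE_z$ is onto for $\mathbb P_y$-almost every $x$. These feet are regular.

**(b) implies (a) and the remaining claims.** Assume $\varepsilon<1$. Each point of $\{\delta\ge\tau/2\}$ has a neighbourhood, disjoint from $\mathcal X$, on which $E$ has a smooth local inverse. Choose countably many such neighbourhoods $O_j$, with local inverses
$$\sigma_j(y)=(x_j(y),\,y-x_j(y)).$$
Choose also a locally finite family of nonnegative functions $\varphi_j\in C_c^\infty(O_j)$, so that $\sum\varphi_j>0$ on $\{\delta\ge\tau/2\}$.

Define $b_j=(\varphi_j\circ E)|J|$ on $\sigma_j(O_j)$, and $b_j=0$ elsewhere. This is a smooth, compactly supported function on the normal bundle. For weights $\epsilon_j>0$ that decrease fast enough, the function
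$$\beta(x)=\sum_j\epsilon_j\int_{N_x}b_j(x,v)\,dv$$
is smooth and at most $\varepsilon$. With $\eta$ as in Remark 9, put
$$q(x+v|x)=(1-\beta(x))\,\eta(v)+\sum_j\epsilon_jb_j(x,v).$$
The first component has mass at least $1-\varepsilon$, and $\mathrm{pr}$ decodes it.

Write $x=\mathrm{pr}(y)$. A change of variables in each term gives
$$q_p(y)=\frac{(1-\beta(x))\,\eta(y-x)}{J(x,y-x)}\,p(x)+\sum_j\epsilon_j\varphi_j(y)\,p(x_j(y)),$$
where the first term is read as $0$ for $\delta(y)\ge3\tau/4$. For positive Lipschitz $p$, this is positive and locally Lipschitz. On $\mathcal X$ the sum vanishes, which gives (1).

Finally, the $C^j$ norm of $\varphi_j\cdot(p\circ x_j)$ is controlled as follows: there are constants $K_j$, independent of $p$, such that for $|\alpha|\le j$,
$$\sup_y\,(1+|y|)^j\big|\partial^\alpha\big(\varphi_j\cdot(p\circ x_j)\big)\big|\le K_j\|p\|_{C^{|\alpha|}}.$$
Require also $\epsilon_jK_j\le2^{-j}$. Then $q_p$ is a Schwartz function for every smooth $p$, and Appendix A.1 supplies the flow. ∎

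### A.6 Proof of Proposition 8

**(i)** Suppose that such an inflation exists. The construction in Appendix A.5, with smooth test functions, gives weakly continuous measures $\mathbb P_y$ concentrated on the feet of $y$.

Let $\mathcal X$ lie on a sphere with centre $y_0$. For $t\ne0$, the feet of $y_0+tu$ form the closed set $\{x:u\in N_x\}$. Letting $t\to0$, we see that $\mathbb P_{y_0}$ is concentrated on this set. As $u$ runs through a basis, these sets have empty intersection, a contradiction.

For a torus of revolution, take $y_0$ on the axis and $u$ orthogonal to it. The feet of $y_0+tu$ lie in the plane containing the axis and the direction $u$. Two independent choices of $u$ force $\mathbb P_{y_0}$ onto the axis, which misses the torus.

**(ii)** Here $d\le2$. At a degenerate local extremum, the gradient vanishes, the Hessian has a kernel, and the cubic Taylor term vanishes on that kernel. For $d=1$, such $3$-jets form a submanifold of codimension $3$. For $d=2$, they lie in two submanifolds, of codimension $4$ (Hessian of rank one) and $5$ (Hessian zero). The codimension is thus at least $d+2$.

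For small $P$, the map $\iota_P=\mathrm{id}+P$ embeds $\mathcal X$. Consider the tuples $(P,y,x_1,x_2)$ with $x_1\ne x_2$ and $y\ne\iota_P(x_i)$ for $i=1,2$. Map each tuple to the pair of $3$-jets of $\frac12|\iota_P-y|^2$ at $x_1$ and $x_2$.

This map is a submersion. Its variation in $P$ is the pair of jets of $\langle\iota_P-y,\dot P\rangle$. The factor $\iota_P-y$ is nonzero at both points, and polynomials of degree at most $7$ have arbitrary $3$-jets at two distinct points.

The tuples for which both jets are of the above kind therefore lie in finitely many submanifolds of codimension at least $2d+4$. The variables $(y,x_1,x_2)$ have dimension $D+2d<2d+4$, so the corresponding $P$ form a null set.

Take any other $P$ and any $y\notin\iota_P(\mathcal X)$. Choose a nearest and a farthest point that are distinct. At least one of them is a regular foot. A point of $\iota_P(\mathcal X)$ is its own regular foot.

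**(iii)** Let $f(s)=-\cos s+\frac13\cos^3s$, so that $f'(s)=\sin^3s$. Consider the embedded closed curve
$$\gamma(s)=\sqrt{1+f(s)}\,(\cos s,\ \sin s,\ \cos2s,\ \sin2s)\in\mathbb R^4\subset\mathbb R^D.$$
Put $\Phi(s,y)=\frac12|\gamma(s)-y|^2$, so that $\Phi(s,0)=1+f(s)$. The six equations
$$\partial_s^j\Phi(s_i,y)=0,\qquad j=1,2,3,\quad i=1,2,$$
in the six unknowns $(s_1,s_2,y)\in\mathbb R^2\times\mathbb R^4$ have the solution $(0,\pi,0)$.

This solution is nondegenerate. For $j=1,2$, the linearized equations say that $\dot y$ is orthogonal to $\gamma'(0)$, $\gamma''(0)$, $\gamma'(\pi)$ and $\gamma''(\pi)$. These are nonzero multiples of the independent vectors
$$(0,1,0,2),\quad(-1,0,-4,0),\quad(0,-1,0,2),\quad(1,0,-4,0).$$
So $\dot y=0$. The equations for $j=3$ then give $\dot s_1=\dot s_2=0$, because $f^{(4)}(0)=6$ and $f^{(4)}(\pi)=-6$.

By the implicit function theorem, every curve that is $C^4$-close to $\gamma$ has a nearby solution $(s_1,s_2,y)$. On fixed small intervals around $0$ and $\pi$ we have $\partial_s^4\Phi\ne0$, so the triple zeros $s_1,s_2$ are the only zeros of $\partial_s\Phi$ there. Elsewhere $\partial_s\Phi$ is close to $\sin^3s$ and does not vanish. Thus $y$ has exactly two feet, and neither is regular. ∎

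### A.7 Proof of Proposition 10 and Table 1

Let $x\in\mathcal X$ be farthest from the origin, and put $v_0=x\in N_x$. The Hessian $I+S_{v_0}$ of $\ell_0$ at $x$ is negative semidefinite, so $S_{v_0}$ is negative definite.

**(i)** We have $k=0$ exactly when there are $y$, $x_1$, $x_2$ and a level strictly above $\ell_y(x_1)$ and $\ell_y(x_2)$ that every path from $x_1$ to $x_2$ must reach. This is stable under uniformly small changes of the embedding, which proves openness.

For density, suppose that $k\ge1$. Take $(x,\nu)$ with $\kappa_1>0$, for instance $\nu=-v_0/|v_0|$, and put $y=x+\nu/\kappa_1$. By Lemma 13, $x$ minimizes $\ell_y$. Let $\gamma$ be a curve in $\mathcal X$ with $\gamma(0)=x$, whose velocity $\xi$ at $0$ is a unit eigenvector for $\kappa_1$. The difference $\ell_y(\gamma(s))-\ell_y(x)$ is $O(s^3)$ and nonnegative. Hence
$$\ell_y(\gamma(s))-\ell_y(x)=O(s^4). \tag{9}$$

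Now perturb the manifold by $x'\mapsto x'+\epsilon\langle x'-x,\xi\rangle^3\nu$. The tangent space and shape operators at $x$ are unchanged, while the difference in (9) becomes $-\epsilon s^3/\kappa_1+O(s^4)$. So $x$ is no longer a nearest point of $y$, which means $\kappa>\kappa_1$. By Lemma 13, the perturbed manifold has $k=0$.

**(ii)** Suppose that $k\ge1$, let $x$ be the farthest point above, and let $v\in N_x$ satisfy $S_v=0$. For every real $s$, the operator $S_{v_0+sv}$ is negative definite. By Lemma 13, $\kappa=0$ in the direction of $v_0+sv$. This means that $\langle v_0+sv,x'-x\rangle\le0$ for all $x'\in\mathcal X$ and all $s$, so $v\perp\mathcal X-x$.

The kernel of $v\mapsto S_v$ has dimension at least $D-d-d(d+1)/2$. The affine hull therefore has dimension at most $d(d+3)/2$.

**(iii)** A ball meets a round sphere in the empty set, a contractible cap or the whole sphere, so $k=d$.

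Conversely, let $k=d$. Applying Lemma 13 to $\nu$ or $-\nu$ shows that every $S_\nu$ is a multiple of the identity. For $d\ge2$, a closed connected totally umbilical submanifold is a round sphere. For $d=1$, the curve is planar by (ii), and (9) says that its curvature has zero derivative wherever it is nonzero. So it is a circle.

**(iv)** Let $\Sigma$ be the set of points with several nearest points. The map $\mathrm{pr}$ is continuous at every point outside $\Sigma$. Let $f:S^i\to\mathcal X\cap U$ be smooth, with $i<j$ and cone $h$.

The set $\Sigma-h(\mathbb D^{i+1})$ is covered by countably many Lipschitz images of $(D-1)$-dimensional cubes, so it is null. For almost every $a$, the map $G=\mathrm{pr}(h+a)$ is therefore continuous, and $|G-h|\le\delta\circ h+2|a|$. By Lemma 11, $f$ is null-homotopic.

**The table.** The values of $k$ for spheres and ellipses follow from (iii). The group $SO(2)\subset\mathbb R^4$ is a round circle.

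For the torus of revolution, $\Sigma$ consists of the axis and the core circle. For $(S^1)^d$, it consists of the points with a vanishing coordinate pair. Both sets have codimension $2$, and both manifolds have nontrivial fundamental group, so $k=1$.

For frames, the polar decomposition gives a unique nearest point to every matrix of full rank. The other matrices form finitely many submanifolds of codimension at least $n-m+1$. The homotopy group of the Stiefel manifold in degree $n-m$ is nonzero, so $k=n-m$.

The failures of (b) follow from Proposition 8(i). On a non-circular ellipse, a degenerate extremum of $\ell_y$ must be a vertex whose centre of curvature is $y$. The four vertices have distinct centres of curvature. So a nearest and a farthest point cannot both be degenerate, and (b) holds. ∎
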